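# Capacitated lot-sizing with customer specific time windows, early production, backlog and lost sale: a fully polynomial approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies single item lot-sizing when production time windows may be nested arbitrarily and an order may be produced early, backlogged or lost. Early production and backlog are charged on their totals in each period, and lost sales order by order. We give a fully polynomial time approximation scheme (FPTAS) for linear holding costs and arbitrary nondecreasing production, early production, backlog and lost sale costs. This covers setups and time varying capacities. We also show that a constant capacity already makes the problem NP-hard. Without lost sale, a second scheme handles arbitrary nondecreasing holding costs with a tolerance of $1+\varepsilon$ on stock levels, and gives an FPTAS for concave holding costs. Unless P = NP, neither the tolerance nor the exclusion of lost sale can be removed for arbitrary holding costs.

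**Keywords:** Lot-sizing, production time windows, capacity, early production, backlog, lost sale, approximation scheme.

## 1 Problem context and definition

We study the planning of a single item over $T$ periods when each order has a production time window. The window opens when the material of the order becomes available and closes when the order is due. If capacity is short, part of the order can be produced before the window (early production), after it (backlog), or not at all (lost sale).

Production time windows were introduced by Dauzère-Pérès et al. [6]. They are called Non Customer Specific (NCS) when no window lies strictly inside another, and Customer Specific (CS) when they are unrestricted. Wolsey [17] solves the NCS problem in polynomial time, with no capacity or a constant one. Absi, Kedad-Sidhoum and Dauzère-Pérès [1] add early production, backlog and lost sale to the uncapacitated NCS problem and solve it in $O(T^2)$. They motivate these options in part by a lack of capacity, and they propose the CS case for further research.

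Less is known about CS windows. Hwang [10] solves the uncapacitated problem with hard windows and concave production costs. With a constant capacity, Wolsey [17] and Hwang et al. [11] obtain polynomial results under non-speculative costs. Brahimi et al. [4] give heuristics for the capacitated multi-item problem.

With time varying capacities, lot-sizing is NP-hard even without windows [8], but that case has an FPTAS, due to van Hoesel and Wagelmans [16] and, for general monotone costs, to Chubanov et al. [5]. Paul and Williamson [15] extend the method to Monge costs, which include hard NCS windows, and discuss additional orders released in the first period. For hard CS windows with setup and linear holding costs, multi-item algorithms give a ratio of 2 for a constant capacity [13] and of 10 in general [14]. With setup costs only, there is a pseudo-polynomial algorithm of Even et al. [7], and Li [14] notes an FPTAS for laminar covering constraints. To our knowledge, no approximation scheme was known for general CS windows, even hard ones with setup costs only.

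The data are as follows. There are $n$ orders. Order $j$ has an integer size $d_j$, a release period $r_j$ and a due period $t_j\ge r_j$. We write $D=\sum_j d_j$. In period $t$, the functions $p_t,e_t,b_t,h_t$ give the costs of the quantities produced, early, backlogged and held. The function $l_j$ gives the cost of the lost part of order $j$. All these functions map $\mathbb Z_+$ to $\mathbb Z_+\cup\{+\infty\}$, are nondecreasing, vanish at 0 and can be evaluated in polynomial time. A jump expresses a setup, and an infinite value expresses a capacity or forbids an option. We call the problem CLS-TW-ELB, and CLS-TW-EB when lost sale is forbidden.

We prove three results.

- CLS-TW-ELB with linear holding costs has an FPTAS (Theorem 2). All capacities and all bounds on early production, backlog and lost sale are met exactly.
- CLS-TW-EB with arbitrary holding costs has such a scheme if stock levels are divided by $1+\varepsilon$ before being charged. This gives an FPTAS for concave holding costs (Theorem 3).
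- The problem is NP-hard with a constant capacity, setups and linear costs (Theorem 4). Unless P = NP, one exact storage capacity rules out an FPTAS (Theorem 5), and the scheme for arbitrary holding costs does not extend to lost sale (Theorem 6).

The obstacle is that CS orders are not served first in, first out. An interval of periods interacts with the rest of the horizon through the flows at its two ends and through its deliveries to longer orders. Rounding these quantities can destroy feasibility, while a recursion indexed by rounded costs, as in [16], keeps only one of them exact. We show that once the early production allowances are rounded, an optimal plan can be rerouted so that one exact quantity per interval suffices. The rerouting is an earliest due date rule. Subproblems defined by release dates and a due date index come from Lawler [12], Baptiste [2] and Even et al. [7].

Section 2 gives two formulations. Section 3 describes the rerouting, and Section 4 derives the two schemes. Section 5 proves the hardness results, and Section 6 concludes.

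## 2 Mathematical formulations

### 2.1 A formulation by orders

Let $x_{ij}\in\mathbb Z_+$ be the quantity of order $j$ produced in period $i$, and $L_j\in\mathbb Z_+$ its lost quantity. The problem is:

$$\text{Minimize }\sum_t\big(p_t(X_t)+e_t(E_t)+b_t(B_t)+h_t(I_t)\big)+\sum_j l_j(L_j)\tag{1}$$

Subject to:

$$\sum_i x_{ij}+L_j=d_j\qquad\forall j\tag{2}$$

$$X_t=\sum_j x_{tj}\qquad\forall t\tag{3}$$

$$E_t=\sum_{i,j:\ i\le t<r_j}x_{ij},\qquad B_t=\sum_{i,j:\ t_j\le t<i}x_{ij},\qquad I_t=\sum_{i,j:\ i\le t<t_j}x_{ij}\qquad\forall t\tag{4}$$

A solution is called a *plan*. With setups, linear costs and no capacity, this is the CS version of the model of [1].

We assume that the optimal value OPT is finite; otherwise the algorithms may return no plan. Let $U\ge2$ be an upper bound on OPT. One is obtained from the largest finite values of the cost functions on $\{0,\dots,D\}$, which are found by bisection.

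In Sections 2.2 to 4 we assume that **there are $N\le n+T$ periods and $N$ orders, and order $k$ is due in period $k$**. To obtain this form, add an order of size 0 wherever none is due. Then replace each period in which $q$ orders are due by $q$ consecutive copies, with one of these orders due in each. Production and releases take place in the first copy only. The costs $e_t,b_t,h_t$ apply at the end of the last copy and are zero for the others. Plans and their costs are unchanged.

### 2.2 A network formulation

Each period is a node. An integer $z_t$ is transferred from node $t$ to node $t+1$, a negative value meaning the opposite direction, and $z_0=z_N=0$. Order $j$ takes $y_{ij}\in\mathbb Z_+$ units from node $i$, where $y_{ij}=0$ unless $r_j\le i\le j$. A *flow* is a vector $(X,L,z,y)$, with $X,L$ nonnegative integers, such that

$$X_t+z_{t-1}\ge z_t+\sum_j y_{tj}\qquad\forall t\tag{5}$$

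$$\sum_i y_{ij}+L_j=d_j\qquad\forall j.\tag{6}$$

Write $z^+=\max(z,0)$, $z^-=\max(-z,0)$ and $R_t=\sum_{i\le t<j}y_{ij}$. The cost of a flow is (1) with $E_t=z_t^+$, $B_t=z_t^-$ and $I_t=z_t^++R_t$. A flow is *tight* if all constraints (5) are equalities. Summing them then gives

$$R_t+z_t=\sum_{i\le t}X_i-\sum_{j\le t}(d_j-L_j).\tag{7}$$

**Lemma 1.** *Every plan gives a tight flow of no greater cost, with $X_t,|z_t|\le D$. Every flow gives, in polynomial time, a plan of no greater cost.*

*Proof.* Given a plan, route $x_{ij}$ from node $i$ to the nearest node of $[r_j,j]$ and then to order $j$. The flow is tight, with $z_t=E_t-B_t$ and $R_t=I_t-E_t$. Hence $z_t^+\le E_t$, $z_t^-\le B_t$ and $z_t^++R_t\le I_t$.

Given a flow, send the slack of (5) to a dummy sink. The network is acyclic, so the flow decomposes into paths. Discard the paths to the dummy sink, and let $x_{ij}$ be the amount going from production in period $i$ to order $j$. Such a path leaves the nodes within $[r_j,j]$. It therefore counts in $z_t^+$ if $i\le t<r_j$, in $z_t^-$ if $j\le t<i$, and in $z_t^+$ or $R_t$ if $i\le t<j$. No argument of a cost function increases. ☐

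## 3 Structural optimality properties

### 3.1 Rerouting a flow

Fix a tight flow $(X,L,\hat z,\hat y)$ and integer *allowances* $\eta_t\ge\hat z_t^+$ for $1\le t<N$. Set $\eta_0=0$. Algorithm 1 keeps $X$ and $L$ and builds new values $z,y$.

It maintains a partition of the periods seen so far into intervals called *blocks*. The last block is *open* and the others are *closed*. Each block has a *balance*, which is the quantity still unused at its last node.

**Algorithm 1** (sweep). For $k=1,\dots,N$, perform the following two phases.

*Phase A (add period $k$).* If $k=1$, create the open block $[1,1]$ with balance $X_1$. Otherwise, let $v$ be the balance of the open block $[s,k-1]$, and set $z_{k-1}=\min(v,\eta_{k-1})$.

- If $v\le\eta_{k-1}$, extend the block to $[s,k]$, with balance $v+X_k$.
- If $v>\eta_{k-1}$, close it with balance $v-\eta_{k-1}$, and create the open block $[k,k]$ with balance $\eta_{k-1}+X_k$.

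*Phase B (serve order $k$).* Set $g=d_k-L_k$. Visit the blocks from left to right, starting with the one containing $r_k$.

- While the current block $[m,i]$ is closed and has balance $w\le g$, set $y_{ik}=w$, decrease $g$ by $w$ and move to the next block.
- In the block $[m,u]$ where this loop stops, set $y_{uk}=g$ and decrease the balance by $g$.
- Merge the visited blocks. The new block has the balance and the status of $[m,u]$.

**Property 1.** *After each phase:*

1. *every closed block has a positive balance;*
2. *every block $[s,u]$ has $z_{s-1}=\eta_{s-1}$, and (5) is an equality at the nodes $s,\dots,u-1$;*
3. *each order served so far uses only nodes of its window that lie in the block containing its release period.*

*At most $2N-1$ variables $y_{ij}$ are positive at the end.*

*Proof.* Each phase preserves the three statements. In particular, a block passed in Phase B is emptied, and a closed block stops the loop only if its balance exceeds $g$. Each order sets one variable, plus one for each block boundary that it removes. At most $N-1$ boundaries are ever created. ☐

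**Theorem 1.** *Algorithm 1 ends with the single block $[1,N]$, of balance 0. The vector $(X,L,z,y)$ is a tight flow with $\hat z_t\le z_t\le\eta_t$ for $1\le t<N$. In every period, its backlog and inventory are at most those of the initial flow.*

*Proof.* Let $[s,t]$ be the open block after iteration $t$. By Property 1, its balance is

$$v_t=\eta_{s-1}+\sum_{i=s}^tX_i-\sum_{j\le t:\ r_j\ge s}(d_j-L_j).$$

The orders in the last sum have their windows inside $[s,t]$. The initial flow thus also serves them from these nodes, and

$$v_t\ \ge\ \hat z_{s-1}+\sum_{i=s}^tX_i-\sum_{i=s}^t\sum_j\hat y_{ij}\ =\ \hat z_t.\tag{8}$$

For $t<N$, it follows that $z_t=\min(v_t,\eta_t)$ lies between $\hat z_t$ and $\eta_t$. For $t=N$, we get $v_N\ge0$.

The final balances add up to $\sum_iX_i-\sum_j(d_j-L_j)=0$. Since closed blocks have positive balances, none remains and $v_N=0$. The flow is therefore tight.

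Finally, $z_t^-\le\hat z_t^-$. The inventory equals $(R_t+z_t)+z_t^-$, and by (7) the term $R_t+z_t$ is the same in both flows. ☐

### 3.2 Illustrative example

Take four orders with windows $[1,1]$, $[2,2]$, $[3,3]$, $[1,4]$ and sizes $1,2,1,6$. Let $X=(7,0,0,3)$, $L=0$ and $(\hat z_1,\hat z_2,\hat z_3)=(2,0,-1)$, so that order 2 is early and order 3 is late. Choose $(\eta_1,\eta_2,\eta_3)=(3,0,0)$.

Just before order 4 is served, the blocks are $[1,1]$, $[2,2]$ and $[3,4]$, with balances 3, 1 and 2. Order 4 takes these three amounts and merges the blocks. The new transfers are $(3,0,-1)$. The extra unit moved out of period 1 is collected by the long order, so no extra production is needed.

### 3.3 Restricting the allowances

Fix $\delta>0$ and an integer $K\ge \mathrm{OPT}/\delta$. Write $\langle x\rangle=\lceil x/\delta\rceil$. For a cost function $\varphi$, let $\varphi^*(c)$ be the largest $q\in\{0,\dots,D\}$ with $\langle\varphi(q)\rangle\le c$. Define

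$$A_0=\{0\},\qquad A_t=\{e_t^*(c):c=0,\dots,K\}\quad(1\le t<N).$$

**Corollary 1.** *Some run of Algorithm 1 with $\eta_t\in A_t$ for all $t$ gives a flow of cost at most $\mathrm{OPT}+N\delta$, with $X_t,|z_t|\le D$.*

*Proof.* Start from the tight flow of an optimal plan and take $\eta_t=e_t^*(\langle e_t(\hat z_t^+)\rangle)$. Then $\eta_t\in A_t$, $\hat z_t^+\le\eta_t\le D$ and $e_t(\eta_t)\le e_t(\hat z_t^+)+\delta$. By Theorem 1, each early production cost increases by at most $\delta$, and no other cost increases. ☐

## 4 Dynamic programming algorithms

The algorithms follow the operations of the sweep without knowing $X$, $L$ or $\eta$. They rest on two facts. The transfer into a block takes one of at most $K+1$ values. Later orders use a block only through its last node, so for a given budget only the quantity available there has to be maximized. Throughout, $0<\varepsilon\le1$.

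### 4.1 Solving the CLS-TW-ELB problem with linear holding costs

Assume $h_t(q)=q\,h_t(1)$, with $h_t(1)$ finite. Put $h'_{ij}=\sum_{t=i}^{j-1}h_t(1)$ and $f_t(z)=e_t(z^+)+h_t(z^+)+b_t(z^-)$. The cost of a flow is then

$$\sum_tp_t(X_t)+\sum_tf_t(z_t)+\sum_jl_j(L_j)+\sum_{i,j}h'_{ij}y_{ij}.$$

Its *rounded cost* is obtained by applying $\langle\cdot\rangle$ to each term.

**Definition 1.** A *partial flow* for $(k,s,u,\alpha)$ has $z_{s-1}=\alpha$. It specifies $X_s,\dots,X_u$, the transfers $z_s,\dots,z_{u-1}$, and the variables $L_j,y_{ij}$ of the orders $j\le k$ with $r_j\in[s,u]$, using only nodes of $[s,u]$. It satisfies (6) for these orders and (5) at the nodes $s,\dots,u-1$. Its *surplus* is $X_u+z_{u-1}-\sum_jy_{uj}$, which may be negative. Its rounded cost counts all its variables except $z_{s-1}$.

We use three tables, each with a budget $c\in\{0,\dots,K\}$.

- $F_k(s,u,\alpha,c)$ is the best surplus found for $(k,s,u,\alpha)$.
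- $S_k(m,i,\beta,\gamma,c)$ is the quantity that $[m,i]$ can offer to order $k$ when it receives $\beta$ and passes on $\gamma$.
- $G_k(s,m,\alpha,\beta,c)$ is the part of order $k$ still to be served after using $[s,m-1]$, which receives $\alpha$ and passes on $\beta$.

An argument $\alpha,\beta,\gamma$ describing the transfer out of node $t$ always ranges over $A_t$. Only finite entries are used on right-hand sides. Unassigned entries and empty optimizations are $-\infty$ for $F$ and $S$, and $+\infty$ for $G$. All optimization variables are integers.

**Algorithm 2.** For $k=1,\dots,N$, perform the following steps.

*Step 1 (create or extend).* Set

$$F_{k-1}(k,k,\alpha,c)=\alpha+p_k^*(c).\tag{9}$$

For $s<k$, maximize over $z\in[-D,D]$, $c_1$ and $c_2$:

$$F_{k-1}(s,k,\alpha,c)=\max\{z+p_k^*(c_2):\ z\le F_{k-1}(s,k-1,\alpha,c_1),\ c_1+c_2+\langle f_{k-1}(z)\rangle\le c\}.\tag{10}$$

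*Step 2 (offers).* For $r_k\le i<k$ and $m\le i$, maximize over $y$ and $c_1$:

$$S_k(m,i,\beta,\gamma,c)=\max\{y\ge0:\ y+\gamma\le F_{k-1}(m,i,\beta,c_1),\ c_1+\langle f_i(\gamma)\rangle+\langle h'_{ik}y\rangle\le c\}.\tag{11}$$

*Step 3 (serve order $k$).* For $s\le r_k$, set

$$G_k(s,s,\alpha,\alpha,c)=(d_k-l_k^*(c))^+.\tag{12}$$

Then, for $i=r_k,\dots,k-1$, minimize over $m\in[s,i]$, $\beta$ and $c_1\le c$:

$$G_k(s,i+1,\alpha,\gamma,c)=\min\ \big(G_k(s,m,\alpha,\beta,c_1)-S_k(m,i,\beta,\gamma,c-c_1)\big)^+.\tag{13}$$

*Step 4 (merge).* Let $s\le u\le k$. If $r_k\notin[s,u]$, set

$$F_k(s,u,\alpha,c)=F_{k-1}(s,u,\alpha,c).\tag{14}$$

Otherwise, maximize over $m\in[s,u]$, $\beta$, $c_1$ and $c_2$:

$$F_k(s,u,\alpha,c)=\max\{F_{k-1}(m,u,\beta,c_2)-g:\ g=G_k(s,m,\alpha,\beta,c_1),\ c_1+c_2+\langle h'_{uk}g\rangle\le c\}.\tag{15}$$

**Lemma 2.** *If $F_N(1,N,0,c)\ge0$, backtracking gives a flow of cost at most $\delta c$.*

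*Proof.* We prove two statements by induction in the order of computation.

(a) A finite $F_k(s,u,\alpha,c)$ is the surplus of a partial flow for $(k,s,u,\alpha)$ of rounded cost at most $c$.

(b) A finite $g=G_k(s,m,\alpha,\beta,c)$ is realized by a partial flow for $(k-1,s,m-1,\alpha)$, empty if $m=s$, together with $z_{m-1}=\beta$, $L_k$ and values $y_{ik}$ for $r_k\le i<m$. They satisfy (5) at $s,\dots,m-1$ and $L_k+\sum_iy_{ik}+g=d_k$. Their rounded cost, without $z_{s-1}$, is at most $c$.

In (9), produce $p_k^*(c)$. In (10), produce $p_k^*(c_2)$ and set $z_{k-1}=z$. The bound on $z$ is constraint (5) at node $k-1$. No order $j<k$ is released in period $k$, so no order is added. In (12), take $L_k=\min(d_k,l_k^*(c))$.

In (13), append the partial flow on $[m,i]$ used in (11). It shares no node or order with the part already built, and the two parts agree on $z_{m-1}=\beta$. Set $z_i=\gamma$, and let $y_{ik}$ be the old value of $G_k$ minus the new one. Then $0\le y_{ik}\le S_k$, so (5) holds at $i$ and the budget is respected. Node $i$ lies in the window of order $k$.

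In (14), the set of orders does not change. In (15), append the partial flow on $[m,u]$ and set $y_{uk}=g$, which is allowed because $r_k\le u\le k$. This completes order $k$ and reduces the surplus by $g$.

A partial flow for $(N,1,N,0)$ with a nonnegative surplus is a flow. Its cost is at most $\delta$ times its rounded cost. ☐

**Lemma 3.** *If $K\ge\mathrm{OPT}/\delta+6N$, then $F_N(1,N,0,c)\ge0$ for some $c\le\mathrm{OPT}/\delta+6N$.*

*Proof.* Take the run of Corollary 1. By Property 1, the cost of its flow has fewer than $5N$ nonzero terms. Its rounded cost is thus at most $\mathrm{OPT}/\delta+6N$, and all budgets below are at most $K$.

At any stage, a block $[s,u]$ carries a partial flow with $\alpha=\eta_{s-1}$. Its surplus is the balance if the block is open, and the balance plus $\eta_u$ if it is closed. Let $c$ be its rounded cost. We claim that the surplus is at most $F_{k-1}(s,u,\eta_{s-1},c)$ after Phase A of iteration $k$, and at most $F_k(s,u,\eta_{s-1},c)$ after Phase B.

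In Phase A, closing a block does not change its surplus. A new block is covered by (9), since $p_k^*(\langle p_k(X_k)\rangle)\ge X_k$. For an extension, $z_{k-1}$ is the previous surplus. By induction, $z=z_{k-1}$ is then admissible in (10) with $c_2=\langle p_k(X_k)\rangle$.

In Phase B, unvisited blocks are covered by (14). Let $s$ be the first period of the first visited block. Whenever the sweep reaches a block starting at $m$, with $g$ units still to serve, we have

$$G_k(s,m,\eta_{s-1},\eta_{m-1},c')\le g.\tag{16}$$

Here $c'$ is the rounded cost of $L_k$, of the blocks already passed, of their outgoing transfers and of their deliveries to order $k$. Indeed, (12) gives (16) for $m=s$. If the sweep then passes $[m,i]$, the surplus of that block is $y_{ik}+\eta_i$. By induction, $y=y_{ik}$ is admissible in (11) with $\gamma=\eta_i$. So (13) gives at most $g-y_{ik}$, which is (16) for the next block.

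In the last visited block, (16) shows that (15) subtracts no more than the sweep does, and at no greater cost. This proves the claim. By Theorem 1, the final block is $[1,N]$ with surplus 0. ☐

**Theorem 2.** *For CLS-TW-ELB with linear holding costs, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with $O(N^9\varepsilon^{-5}\log U)$ arithmetic operations, in addition to $O(N^2\varepsilon^{-1}\log U)$ bisections on cost functions over $\{0,\dots,D\}$. Here $N\le n+T$.*

*Proof.* Let $K=\lceil12N/\varepsilon\rceil+6N$. For each $V=1,2,4,\dots,2^{\lceil\log_2U\rceil}$, run Algorithm 2 with $\delta=\varepsilon V/(12N)$. Take the least $c$, if any, with $F_N(1,N,0,c)\ge0$, and build a plan by Lemmas 2 and 1. Return the cheapest of these plans.

Lemma 3 applies to the least $V\ge\mathrm{OPT}$. The resulting plan costs at most $\mathrm{OPT}+6N\delta=\mathrm{OPT}+\varepsilon V/2$. If $\mathrm{OPT}\ge1$, then $V<2\,\mathrm{OPT}$ and the bound follows. If $\mathrm{OPT}=0$, the cost is an integer at most $1/2$, hence 0.

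In one run, $O(NK)$ bisections give all values $\varphi^*(c)$ and the intervals $\{z\in[-D,D]:\langle f_t(z)\rangle\le c\}$. Once the budgets are fixed, the best $z$ in (10) and the best $y$ in (11) take constant time. The dominant steps are (13), with $O(N^3K^3)$ entries and $O(NK^2)$ choices each, and (15), with $O(N^3K^2)$ entries and $O(NK^3)$ choices each. A run therefore takes $O(N^4K^5)$ operations. All finite entries are integers in $[-2D,2D]$, so the bit complexity is polynomial. ☐

Taking $\varepsilon<1/U$ gives the following exact result.

**Corollary 2.** *With linear holding costs, CLS-TW-ELB is solvable in time polynomial in $n$, $T$, $\log D$ and $U$. In particular, the number of setups, or of incompletely served orders, can be minimized in polynomial time under arbitrary bounds on production, early production and backlog.*

### 4.2 Solving the CLS-TW-EB problem with general holding costs

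We now forbid lost sale and let $h_t$ be arbitrary. Define $\tilde h_t(q)=h_t(\lceil q/(1+\varepsilon)\rceil)$. If $h_t$ imposes a storage capacity, then $\tilde h_t$ allows it to be exceeded by a factor of at most $1+\varepsilon$.

**Theorem 3.** *For CLS-TW-EB, one can find, in time polynomial in $N$, $1/\varepsilon$, $\log D$ and $\log U$, a plan whose cost with $\tilde h_t$ in place of $h_t$ is at most $(1+\varepsilon)\mathrm{OPT}$. Here OPT refers to the original costs. If every $h_t$ is finite and concave, this gives an FPTAS.*

*Proof.* The inventory in a block depends on the stock waiting to its left,

$$\omega_k(s)=\sum_{j>k}\sum_{i<s}y_{ij}.$$

We add an upper estimate of this quantity to the state.

Let $\theta=\varepsilon/(2N)$, so that $(1+\theta)^N\le1+\varepsilon$. For $q\in\mathbb Z_+$, let $q^\uparrow$ be the least element of $\{0\}\cup\{\lfloor(1+\theta)^a\rfloor:a\in\mathbb Z_+\}$ that is at least $q$. Then $q\le q^\uparrow\le(1+\theta)q$. Let $\Lambda$ consist of the elements of this grid that are at most $2D$.

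*The recursion.* Replace the arguments $\alpha,\beta,\gamma$ by pairs $(\alpha,\lambda),(\beta,\nu),(\gamma,\mu)$, whose second components are estimates in $\Lambda$. Set all $h'_{ij}$ to 0, and put

$$f_t^\lambda(z)=e_t(z^+)+b_t(z^-)+\tilde h_t(z^++\lambda),\qquad W_{ik}=\sum_{j:\ r_j\le i<j<k}d_j.$$

Algorithm 2 is changed in four places.

- In (10), use $f_{k-1}^\lambda$.
- In (11), use $f_i^{W_{ik}+\mu}$.
- In (13), require $\nu\le\mu$, and replace $(G_k-S_k)^+$ by $\max\{0,\ G_k-S_k,\ \lambda+d_k-\mu\}$.
- In (14), if $r_k<s$, use the estimate $(\lambda+d_k)^\uparrow$ on the right-hand side. The entry is $-\infty$ if this estimate is not in $\Lambda$.

The final entries are $F_N(1,N,(0,0),c)$. A run takes $O(N^4K^5|\Lambda|^3)$ operations.

*Backtracking is valid.* Formula (12) now gives $d_k$. Every finite entry $g$ of $G_k$ with estimates $\lambda,\nu$ therefore satisfies

$$\lambda+d_k-g\le\nu.\tag{17}$$

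Since $\nu\le\mu$, the decrease of $G_k$ in (13) still lies in $[0,S_k]$. The construction of Lemma 2 thus gives a flow. We check that its inventories are not undercharged.

The intervals of the entries used in backtracking are nested or disjoint, and order $j$ takes only from last nodes of the entries $F_{j-1}$ that it merges. So if $F_k(s,u,\cdot,\cdot)$ is used, no order $j>k$ takes from $s,\dots,u-1$. This gives:

(i) for an interval left unchanged by (14), $\omega_{k-1}(s)=\omega_k(s)$ if $r_k>u$, and $\omega_{k-1}(s)\le\omega_k(s)+d_k$ if $r_k<s$;

(ii) for an interval starting at $m$ that order $k$ merges into $[s,u]$, $\omega_{k-1}(m)=\omega_k(s)+\sum_{i<m}y_{ik}$;

(iii) for an extension to $[s,k]$, $R_{k-1}=\omega_{k-1}(s)$;

(iv) for an interval $[m,i]$ passed by order $k$, $R_i\le W_{ik}+\omega_{k-1}(i+1)$.

Start from $\omega_N(1)=0$ and work backwards using (i), (ii) and (17). Every entry $F_k(s,u,(\alpha,\lambda),c)$ that is used then satisfies $\omega_k(s)\le\lambda$. By (iii) and (iv), each argument of $\tilde h_t$ is at least $z_t^++R_t$. Hence Lemma 2 holds for the costs $\tilde h_t$.

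*A good flow is found.* Take the run of Corollary 1. Relations (i)–(iv) hold for its blocks with equality, because each order is fully served within the block containing its release period.

Assign estimates to the blocks backwards, starting with 0 for the final block. An unvisited block follows the modified rule (14). A block starting at $m$, merged by order $k$ into a block with estimate $\lambda$, receives $(\lambda+\sum_{i<m}y_{ik})^\uparrow$. Extending or closing a block does not change its estimate. By (i) and (ii), the estimate of a block starting at $s$, when $k$ orders have been served, lies between $\omega_k(s)$ and $(1+\theta)^{N-k}\omega_k(s)$. In particular, it belongs to $\Lambda$.

By (iii) and (iv), each argument of $\tilde h_t$ is at most $(1+\varepsilon)I_t$. The holding charge is therefore at most $h_t(I_t)$, and the rounded charges total at most $\mathrm{OPT}/\delta+6N$.

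The induction of Lemma 3 now applies with these estimates. Only the modified step (13) needs a check. The estimates of successive visited blocks are nondecreasing, so $\nu\le\mu$. The new term $\lambda+d_k-\mu$ is at most $d_k-\sum_{i'\le i}y_{i'k}$, which is what the sweep still has to serve. Thus (16) is preserved.

Choosing $\delta$ as in Theorem 2, and comparing plans under the costs $\tilde h_t$, proves the first statement. If $h_t$ is concave, then $h_t(q)/q$ is nonincreasing, so $h_t\le(1+\varepsilon)\tilde h_t$. The true cost is then at most $(1+\varepsilon)^2\mathrm{OPT}$, and it suffices to run the scheme with $\varepsilon/3$. ☐

## 5 Complexity results

We return to the notation of Section 2.1. Early production and backlog are forbidden throughout this section. We reduce from Subset Sum and Partition [9], with positive integers $a_1,\dots,a_m$, and write $a(J)=\sum_{i\in J}a_i$.

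### 5.1 Constant production capacity

With a constant capacity and no lost sale, the problem is polynomial for NCS windows [17] and for non-speculative costs [11, 17]. One long order breaks this when unit costs vary.

**Theorem 4.** *The problem is NP-hard with a constant capacity, setup costs, no holding cost, and windows that are pairwise disjoint except for one. This holds (a) without lost sale and with unit production costs in $\{0,2\}$, and (b) with no unit production cost and a single unit lost sale cost.*

*Proof.* Let $A\le\sum_ia_i$ be the target of Subset Sum. The capacity is $C=1+\sum_ia_i$. There is a short order of size $C-a_i$ for each $i$, and a long order of size $A$ whose window is the whole horizon. Put $Z=2\sum_i(C-a_i)$.

(a) Order $i$ has window $[2i-1,2i]$. Let $M=Z+A+1$. Period $2i-1$ has setup cost $M+2C-a_i$ and unit cost 0. Period $2i$ has setup cost $M$ and unit cost 2.

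A plan of cost at most $mM+Z+A$ has exactly one setup in each pair. Pair $i$ then has room for $a_i$ units of the long order. If $J$ is the set of pairs that use their odd period, the least cost is

$$mM+Z+a(J)+2(A-a(J))^+=mM+Z+A+|a(J)-A|.$$

Thus $\mathrm{OPT}\le mM+Z+A$ if and only if $a(J)=A$ for some $J$.

(b) Order $i$ has window $[i,i]$, period $i$ has setup cost $2C-a_i$, and each lost unit costs 2. With setups in $J$, the least lost quantity is $\sum_{i\notin J}(C-a_i)+(A-a(J))^+$. The least cost is then $Z+A+|a(J)-A|$, and the conclusion is the same. ☐

### 5.2 Storage capacities

**Theorem 5.** *Unless P = NP, CLS-TW-EB has no FPTAS, even when the objective is the number of setups, subject to production capacities and a storage capacity in a single period.*

*Proof.* Take a Partition instance with $\sum_ia_i=2A$, and let $M=6A+1$. Name the periods $-2m,\dots,-1,1,\dots,2m$. For each $i$, the *inner* periods $\pm(2i-1)$ have capacity $M+1$. The *outer* periods $-2i$ and $2i$ have capacities $M+1+2a_i$ and $M+1+a_i$. The orders are:

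- a unit order on each pair $[-2i,-2i+1]$ and on each pair $[2i-1,2i]$;
- for each $i$, a long order on $[-2i+1,2i-1]$, of size $M$ if $i=1$ and $2M$ otherwise;
- a last long order on the whole horizon, of size $M+3A$.

The long orders total $2mM+3A$. We impose $I_{-1}\le mM+2A$, which bounds their production in the negative periods. The instance is feasible: with every period set up, only $A$ of these units need to be produced there. Every plan has at least $2m$ setups.

Suppose a plan has exactly $2m$ setups. There is one in each pair, and it produces the unit order of that pair. The first $i$ long orders need $(2i-1)M$ units, while the pairs of index below $i$ offer at most $(2i-2)M+6A$. So at least one inner period of index $i$ is set up.

Let $J$ be the set of indices $i$ for which period $2i$ is set up. Period $-2i$ can then be set up only if $i\notin J$. The positive periods must produce at least $mM+A$ units of long orders, so $a(J)\ge A$. The total capacity gives $a(J)+2(2A-a(J))\ge3A$, so $a(J)\le A$.

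Conversely, let $a(J)=A$. Set up periods $2i$ and $-2i+1$ for $i\in J$, and periods $2i-1$ and $-2i$ for $i\notin J$. After the unit orders, the $i$th long window has capacity at least $(2i-1)M$, and the horizon has capacity $2mM+3A$. The long orders can therefore be served from the innermost outwards. Exactly $mM+2A$ of their units are produced in the negative periods.

Hence $\mathrm{OPT}=2m$ if and only if a partition exists. An FPTAS with $\varepsilon=1/(2m+1)$ would decide this. ☐

**Theorem 6.** *Unless P = NP, the first statement of Theorem 3 does not hold for CLS-TW-ELB, even without setups or production capacities.*

*Proof.* In unsplittable flow on a path, task $j$ uses the edges between vertices $r_j<t_j$ and has a size $d_j$ and a profit $w_j$. One seeks a most profitable set of tasks that respects the edge capacities. This is strongly NP-hard even when all edges have the same capacity $C$ [3].

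Make each task an order. Let holding be free up to $C$ and infinite above. With $M=1+\sum_jw_j$, set $p_t(q)=Mtq$, and $l_j(q)=Mr_jd_j+w_j$ for $q>0$.

Order $j$ costs $Mr_jd_j$ if it is entirely produced in period $r_j$. It costs $w_j$ more if it is entirely lost, and at least $M$ more in any other case. Since losing everything is feasible, optimal plans use only the first two options. Their inventories are the edge loads of the produced orders, so they give optimal sets of tasks.

All numbers are polynomially bounded. Choose $1/\varepsilon$ larger than both $C$ and $M+M\sum_jr_jd_j$. By integrality, the scheme would then return a plan that respects $C$ and is optimal, in polynomial time. ☐

## 6 Conclusion

Customer specific time windows make single item lot-sizing NP-hard even with a constant capacity. With linear holding costs the problem nevertheless has an FPTAS, for arbitrary capacities and arbitrary nondecreasing costs of production, early production, backlog and lost sale. The reason is that any optimal plan can be rerouted, at an arbitrarily small extra cost, into blocks that each pass on a single unrounded quantity. Without lost sale, the same decomposition handles concave holding costs, and storage capacities up to a small tolerance.

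The exponents of the running times are large, and lowering them would be needed before using the schemes inside a multi-item decomposition. Two questions remain open: whether CLS-TW-EB with exact storage capacities has a polynomial time approximation scheme, and whether concave holding costs admit an FPTAS when lost sale is allowed.
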